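\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\HH{\mathbb{H}}
\def\1{\mathbf{1}}
\def\dd{{\rm d}}
\def\ii{{\rm i}}
\def\vt{\vartheta}
\def\Cov{\mathop{\rm Cov}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Efficient Estimation of a Markov Chain\\ Hidden in Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary irreducible Markov chain with finitely many known distinct levels,
for example the telegraph process, is observed in continuous time. The additive
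noise is a finite sum of independent fractional Brownian motions with known
intensities and known Hurst indices in $(0,1)$. The transition rates are unknown
and lie between two positive constants. We prove that this model is locally
asymptotically normal, with rate $\sqrt T$ and nondegenerate Fisher information,
at every value of the parameter and at every signal-to-noise ratio. The maximum
likelihood estimator is asymptotically efficient and its moments converge. We
also construct an asymptotically equivalent one-step estimator-process, which
uses $O(\ln T)$ trigonometric moments and no filter.
\end{abstract}

\section{Introduction}

We consider the observations $X^T=(X_t,\,0\le t\le T)$, where
\begin{equation}
\label{model}
\dd X_t=Y(t)\,\dd t+\dd N_t,\qquad X_0=0,\qquad
N_t=\sum_{\nu=1}^{J}\sigma_\nu B^{H_\nu}_t .
\end{equation}
The $B^{H_\nu}$ are independent fractional Brownian motions with distinct indices
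$H_\nu\in(0,1)$, and $\sigma_\nu>0$. The signal $Y$ is a stationary irreducible
Markov chain, independent of $N$, with at least two and finitely many distinct
levels $y_1,y_2,\dots$ The levels and the law of the noise are known. The
transition rates $\vt$ are to be estimated as $T\to\infty$. We put
$H=\max_\nu H_\nu$.

Khasminskii and Kutoyants \cite{KK} studied the case of two levels and Wiener
noise. They computed a method of moments estimator on a learning interval
$[0,T^\delta]$ and corrected it with the help of the Wonham filter. The resulting
on-line estimator is asymptotically efficient if the lower bound $c_0$ for the
rates satisfies $c_0>\frac{13}{4}(y_1-y_2)^2$.

Both parts of this construction depend on the noise being white. The preliminary
estimator is based on $X_T/T$, whose error for $H>1/2$ is of order $T^{H-1}$. The
correction is based on a finite system of equations for the filter and its
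derivatives. In fractional noise the conditional law of the next increment of $X$
involves the whole past of $Y$, and no such system is available. It is therefore
unclear at the outset what the optimal rate is, and whether the limit experiment
is Gaussian.

We settle these questions for all indices $H_\nu$ and all intensities
$\sigma_\nu$.
\begin{itemize}
\item The rate $\sqrt T$ is attained by a method of moments, also in the case of
long memory (Theorem \ref{T1}).
\item The model is locally asymptotically normal (LAN) at every $\vt$. The Fisher
information is nondegenerate and is given by the variational formula
\eqref{info} (Theorem \ref{T2}).
\item The maximum likelihood estimator (MLE) is asymptotically efficient, and so
is an explicit one-step estimator-process (Theorem \ref{T3}).
\end{itemize}

For hidden Markov models in discrete time, LAN and asymptotic normality of the
MLE were proved in \cite{BR96,BRR98}. Autoregressions with Markov regime were
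treated in \cite{DMR04}, and a one-step estimator in \cite{MRKW}. Chigansky
\cite{Ch09} studied the MLE for a finite chain in white noise, assuming
identifiability and positivity of the information. Recently Cheng \cite{Che26}
proved LAN for hidden switching diffusions. In all these works the signal and the
observations have a joint Markov structure, and exponential forgetting is the
basic tool. For fractional noise, large-time results are known in Gaussian models
\cite{BK10,ACKM,CK23}, and equations of nonlinear filtering have been derived
\cite{CD99,CCI25}. We do not know of an earlier result on LAN or on the limit law
of the MLE for a Markov chain observed in fractional noise.

Our proof does not differentiate a filter. We project the score of the unobserved
chain onto the time averages of local statistics of $X$, and show that the
remainder is asymptotically independent of $X^T$. The main difficulty is that the
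past of the noise acts on the future through a drift of infinite Cameron--Martin
norm. For $H>1/2$ we show that the likelihood ratio of this drift is
asymptotically a function of the observations. For $H<1/2$ we show that the drift
can be imitated by local changes of the hidden path.

Several tools come from elsewhere. Le Cam and Yang \cite{LY88} deduced LAN from
LAN of the complete data for independent observations. The scalar product
\eqref{scalar} is standard in fluctuation theory \cite{Sp91}. Approaching
efficiency through empirical characteristic functions, with regularized weights,
is the idea of \cite{F90,CCFG}. Lemma \ref{L6} is in the spirit of the
conditional ergodicity of \cite{vH09}. The splitting \eqref{split} is familiar
from the ergodic theory of fractional equations \cite{Ha05}, and Lemma \ref{L7}
uses exchangeable pairs as in Stein's method. The MLE is studied by the method of
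Ibragimov and Khasminskii \cite{IH81}.

\section{Problem statement and auxiliary results}

Let $\Gamma$ be the set of allowed transitions $(i,j)$, $i\ne j$, which form a
strongly connected graph, and let $d=|\Gamma|$. The unknown parameter is the
vector of rates
\[
\vt=(\vt_{ij},\,(i,j)\in\Gamma)\in\Theta=(c_0,c_1)^d,\qquad 0<c_0<c_1<\infty .
\]
For the telegraph process $\vt=(\lambda,\mu)$. We denote the rate matrix by $Q$
and the stationary distribution by $\pi$. In the proofs, $Y$ (right continuous),
$N$ and $X$ are defined on the whole line. The time $T$ runs through the integers.
The constants $C,c>0$ do not depend on $T$ or on $\vt\in\bar\Theta$. We write
$\|\cdot\|$ for the norm in $L^2(\Pb_\vt)$, $\|\cdot\|_p$ for the Lebesgue norms,
and $a^*$ for the transpose of $a$. Further, $X(\varphi)=\int\varphi\,\dd X$,
$N(\varphi)=\int\varphi\,\dd N$ and $Y(\varphi)=\int\varphi Y\,\dd t$.

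We use the following standard facts about the chain.
\begin{enumerate}
\item The probabilities $\pi_i$ are smooth in $\vt$ and $\pi_i\ge c$. The
correlation of any two square integrable functionals of $(Y(s),s\le0)$ and
$(Y(s),s\ge r)$ is at most $Ce^{-cr}$. In particular
$\Var Y(\varphi)\le C\|\varphi\|_2^2$.
\item Let $n_{ij}(t)$ count the jumps from $y_i$ to $y_j$, and let $M_t$ be the
martingale with coordinates
$n_{ij}(t)/\vt_{ij}-\int_0^t\1_{\{Y(s)=y_i\}}\dd s$. The score of
$(Y(s),a\le s\le b)$ is
\begin{equation}
\label{score}
\partial_\vt\ln\pi(Y(a))+M_b-M_a .
\end{equation}
For $b-a\ge1$ its $L^p$ norm is at most $C_p\sqrt{b-a}$. The vector $\xi=M_1$ has
covariance matrix $\JJ={\rm diag}(\pi_i/\vt_{ij})$.
\item The likelihood ratio of $Y^T$ between $\vt+u/\sqrt T$ and $\vt$ satisfies
\begin{equation}
\label{lanY}
\ln Z^Y_T(u)=T^{-1/2}u^*M_T-\tfrac12u^*\JJ u+o_P(1).
\end{equation}
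\end{enumerate}
The law of $N$ does not depend on $\vt$. Hence the laws of $X^T$ are equivalent,
with likelihood ratio
\begin{equation}
\label{LR}
Z_T(u)=\Ex_\vt\big(Z^Y_T(u)\,|\,X^T\big),\qquad \vt+u/\sqrt T\in\bar\Theta .
\end{equation}
By dominated convergence it has a version continuous in $u$. The MLE
$\hat\vt_T$ is any measurable maximizer of the likelihood on $\bar\Theta$.

Put $\gamma_\nu=H_\nu-\frac12$, $\gamma=\max\gamma_\nu=H-\frac12$ and
$\beta=\min\gamma_\nu$. With some $a_\nu>0$,
\[
\Var N(\varphi)=\frac1{2\pi}\int|\hat\varphi(\omega)|^2f(|\omega|)\,\dd\omega,
\qquad f(z)=\sum_\nu a_\nu z^{-2\gamma_\nu}.
\]

\begin{lemma}
\label{L1}
There are real distributions $l,k$, supported in $[0,\infty)$ and smooth on
$(0,\infty)$, with $k*l=\delta_0$ and with the following properties. If $l_1,k_1$
are their primitives vanishing on $(-\infty,0)$, then the noise can be realized
as
\begin{equation}
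\label{MA}
N_t-N_s=\int_{\mathbb R}\big[l_1(t-x)-l_1(s-x)\big]\dd W_x
\end{equation}
with a two-sided Wiener process $W$. For $0<t\le1$ we have
$|l(t)|\le Ct^{\beta-1}$. For $t\ge1$ and $j\ge0$,
\begin{equation}
\label{kernels}
|\partial^jl(t)|\le C_jt^{\gamma'-1-j},\qquad
|\partial^jk(t)|\le C_jt^{-\gamma-1-j},
\end{equation}
where $\gamma'=\gamma$ if $\gamma\ne0$, and $\gamma'<0$ if $\gamma=0$. If
$\gamma>0$, then $|k_1(t)|\le Ct^{-\gamma}$. Finally, for $b\in L^2$ with compact
support,
\begin{equation}
\label{CM}
\|k*b\|_2^2\le C\int|\hat b(\omega)|^2|\omega|^{2\gamma}\dd\omega .
\end{equation}
\end{lemma}

The integral in \eqref{CM} is finite if $b$ has bounded variation or if
$\gamma\le0$.

{\bf Proof.} Choose $\alpha\in(\pi/2,\pi)$ with $2\alpha|\gamma_\nu|<\pi/2$ for
all $\nu$. In the sector $|\arg z|\le\alpha$ we have
$cf(|z|)\le{\rm Re}\,f(z)\le|f(z)|\le f(|z|)$. The function
\[
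\Lambda(p)=\exp\Big\{\frac1\pi\int_0^\infty\frac{\ln f(px)}{1+x^2}\,\dd x\Big\}
\]
is therefore analytic in this sector. Since $|\ln f(rx)-\ln f(r)|\le|\ln x|$ for
$r,x>0$, we have $c\le|\Lambda(p)|^2/f(|p|)\le C$.

For $p>0$, and hence for ${\rm Re}\,p>0$, the exponent equals
$\pi^{-1}\int_0^\infty p\,(p^2+x^2)^{-1}\ln f(x)\,\dd x$. Its real part is the
Poisson integral of $\frac12\ln f(|x|)$, so $|\Lambda(\ii\omega)|^2=f(|\omega|)$.
Let $l$ and $k$ have Laplace transforms $\Lambda$ and $1/\Lambda$. Then
\eqref{MA} and \eqref{CM} follow from Plancherel's theorem.

For $t>0$ we move the contour in the inversion formula to the rays
$\arg p=\pm\alpha$ and obtain
\[
|\partial^jl(t)|\le C\int_0^\infty e^{-crt}r^jf(r)^{1/2}\dd r,\qquad
|\partial^jk(t)|\le C\int_0^\infty e^{-crt}r^{j+\gamma}\dd r .
\]
If $\gamma>0$, the second bound holds also for $k_1$, with $j=-1$. This gives all
the estimates, except the one for $l$ when $\gamma=0$. In that case
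$|\ln f(z)-\ln f(0)|\le C|z|^\varepsilon$ for some $\varepsilon\in(0,\frac12)$,
whence $|\Lambda(p)-\Lambda(0)|\le C(|p|^\varepsilon+|p|^{1/2})$. The constant
$\Lambda(0)$ does not contribute to $l(t)$ for $t>0$, so we can take
$\gamma'=-\varepsilon$. \qed

Let $\cF_t$ be generated by $Y$ and the increments of $W$ on $(-\infty,t]$. By
\eqref{MA}, for every $a$ we have the equality of distributions
\begin{equation}
\label{split}
\dot N\1_{>a}=l*(\dot W\1_{>a})+D_a\1_{>a},\qquad
D_a(t)=\int_{-\infty}^al(t-x)\,\dd W_x .
\end{equation}
Here $\dot N\1_{>a}$ is the time derivative of $(N_t-N_a)\1_{\{t>a\}}$. The
process $D_a$ is smooth on $(a,\infty)$. It is integrable near $a$, because
$\|D_a(t)\|\le C(t-a)^{\beta-1/2}$ there, and
\begin{equation}
\label{D}
\|\partial^jD_a(t)\|\le C_j(t-a)^{\gamma'-1/2-j},\qquad t-a\ge1 .
\end{equation}

We next define the statistics to be used. Let $\cA$ be the set of compactly
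supported step functions with rational values and rational jump points. {\it If
$H>1/2$, we require in addition that $\int\varphi\,\dd t=0$.} Let $\cA(I)$
consist of the $\varphi\in\cA$ supported in the interval $I$, and put
\[
\cX(I)=\sigma\big(X(\varphi),\varphi\in\cA(I)\big),\qquad
\cB(I)=\sigma\big(Y(t),t\in I;\ N(\varphi),\varphi\in\cA(I)\big).
\]
A square integrable variable is called {\it local} if it is $\cB(I)$-measurable
for some bounded $I$. Let $\cT$ be the real linear span of $\cos X(\varphi)$ and
$\sin X(\varphi)$, $\varphi\in\cA$. By the uniqueness theorem for Fourier
transforms, the elements of $\cT$ built from $\cA(I)$ are dense in $L^2(\cX(I))$.

\begin{lemma}
\label{L2}
There is $\kappa\in(\frac12,1]$ such that, for intervals $I,I'$ of lengths
$L,L'\ge1$ at distance $r>0$, and for $g\in L^2(\cB(I))$, $h\in L^2(\cB(I'))$,
\[
|\Cov(g,h)|\le C\,(LL'/r^2)^\kappa\,\|g\|\,\|h\| .
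\]
\end{lemma}

{\bf Proof.} We may assume $LL'\le r^2$. If $\varphi$ is supported in $I$, then
$|\hat\varphi|^2\le\|\varphi\|_1^2\le L\|\varphi\|_2^2$. Hence
$\int_{|\omega|>1/L}|\hat\varphi|^2\ge(2\pi-2)\|\varphi\|_2^2$, and for $s\ge0$
\begin{equation}
\label{unc}
\|\varphi\|_1^2\le L^{1+s}\int|\hat\varphi(\omega)|^2|\omega|^s\dd\omega .
\end{equation}
For $\varphi\in\cA(I)$ and $\psi\in\cA(I')$, the covariance of
$B^{H_\nu}(\varphi)$ and $B^{H_\nu}(\psi)$ is
\[
H_\nu(2H_\nu-1)\iint\varphi(s)\psi(t)|t-s|^{2H_\nu-2}\dd s\,\dd t .
\]
It vanishes if $H_\nu=1/2$. If $H_\nu<1/2$, then \eqref{unc} with $s=1-2H_\nu$
bounds the correlation by $C(LL'/r^2)^{1-H_\nu}$. If $H_\nu>1/2$, the primitives
of $\varphi,\psi$ are supported in $I,I'$. We integrate by parts in both
variables and apply \eqref{unc} to the primitives with $s=3-2H_\nu$. This gives
the bound $C(LL'/r^2)^{2-H_\nu}$.

All these exponents exceed $1/2$. By the Cauchy--Schwarz inequality in $\nu$, the
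correlation of $N(\varphi)$ and $N(\psi)$ is at most $C(LL'/r^2)^\kappa$. The
maximal correlation of two jointly Gaussian families equals the supremum of the
correlations of their linear combinations \cite{KR60}. This bounds the first term
of
\[
\Cov(g,h)=\Ex\Cov(g,h\,|\,Y)+\Cov\big(\Ex(g|Y),\Ex(h|Y)\big).
\]
The second term is at most $Ce^{-cr}\|g\|\|h\|$ in absolute value. \qed

Let $g^{(j)}$ be the variable $g$ evaluated on the paths shifted by
$j\in\mathbb Z$. For local $g,h$ put
\begin{equation}
\label{scalar}
S_t(g)=\sum_{0\le j<t}\big(g^{(j)}-\Ex g\big),\qquad
\langle g,h\rangle=\sum_{j\in\mathbb Z}\Cov\big(g,h^{(j)}\big),
\end{equation}
and $\|g\|_\HH^2=\langle g,g\rangle$. If $g,h$ are $\cB(I)$-measurable and
$|I|=L\ge1$, Lemma \ref{L2} gives
\begin{equation}
\label{cov}
|\Cov(g,h^{(j)})|\le C\min\{1,(L/|j|)^{2\kappa}\}\|g\|\|h\| .
\end{equation}
Summing over $j$, and using $\min(1,|j|/t)\le(|j|/t)^{\kappa-1/2}$, we get
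\begin{equation}
\label{var}
\|g\|_\HH^2\le CL\|g\|^2,\qquad
\Big|\,t^{-1}\|S_t(g)\|^2-\|g\|_\HH^2\Big|\le CL^2t^{1/2-\kappa}\|g\|^2 .
\end{equation}
In particular $\langle\cdot,\cdot\rangle$ is nonnegative definite. Let $\HH$ be
the Hilbert space that it generates from the local variables. Note that $g$ and
$g^{(j)}$ define the same element of $\HH$.

Using \eqref{score} on $[-n,n]$ and letting $n\to\infty$, we find
$\partial_\vt\Ex_\vt g=\langle g,\xi\rangle$ for $g\in\cT$. Let $\xi^\circ$ be
the coordinatewise projection of $\xi$ onto the closure of $\cT$ in $\HH$, and
let $\II(\vt)$ be the Gram matrix of $\xi^\circ$. Equivalently,
\begin{equation}
\label{info}
v^*\II(\vt)v=\sup_{g\in\cT}\Big\{2v^*\partial_\vt\Ex_\vt g
-\sum_{j\in\mathbb Z}\Cov_\vt\big(g,g^{(j)}\big)\Big\},\qquad v\in\mathbb R^d .
\end{equation}
Each term here is explicit. If $\varphi$ equals $b_r$ on $[t_{r-1},t_r)$, the
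Feynman--Kac formula gives, with the product taken in the order of time,
\begin{equation}
\label{FK}
\Ex_\vt e^{\ii X(\varphi)}=e^{-\frac12\Var N(\varphi)}\;
\pi^*\prod_re^{(t_r-t_{r-1})(Q+\ii b_r{\rm diag}(y))}\,\1 .
\end{equation}

\begin{lemma}
\label{L3}
Let $g$ be a linear combination of elements of $\cT$ and coordinates of $\xi$.
Then $\Ex_\vt|S_T(g)|^p\le C(p,g)T^{p/2}$ for all $p\ge2$. The finite-dimensional
distributions of $T^{-1/2}S_{\lfloor sT\rfloor}(g)$, $0\le s\le1$, converge to
those of a Brownian motion with variance $\|g\|^2_\HH$. This holds jointly for
any finite number of such $g$, with covariances $\langle g,h\rangle$.
\end{lemma}

{\bf Proof.} We use Hannan's decomposition \cite{Han73}. Let
$\Pi_r=\Ex(\cdot|\cF_r)-\Ex(\cdot|\cF_{r-1})$, and let $g=e^{\ii X(\varphi)}$
with $\varphi\in\cA([0,n])$. Then $N(\varphi)=\int a\,\dd W$, where
$a(x)=\int l(t-x)\varphi(t)\,\dd t$ for $x<0$. For $x\le-1$ we have
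$|a(x)|\le C|x|^{-1-c}$. This follows from \eqref{kernels}, after an integration
by parts if $H>1/2$. For $r\le-1$,
\[
\Ex(g|\cF_r)=\Ex\big(e^{\ii Y(\varphi)}|Y(r)\big)
\exp\Big\{\ii\int_{-\infty}^ra\,\dd W-\frac12\int_r^\infty a^2\dd x\Big\},
\]
and the first factor is within $Ce^{-c|r|}$ of a constant. Hence
$g-\Ex g=\sum_{r\le n}\Pi_rg$, and the $L^p$ norms of the terms are summable
uniformly in $\vt$. Also $\xi=\Pi_1\xi$.

Each $S_T(\Pi_rg)$ is a martingale with stationary ergodic increments, so
Burkholder's inequality gives the moment bound. It also shows that the terms with
$|r|>R$ are negligible as $R\to\infty$, uniformly in $T$. Up to a bounded number
of summands, the terms with $|r|\le R$ add up to a single martingale with
stationary ergodic increments. The central limit theorem for such martingales
completes the proof. \qed

\section{Method of moments estimator}

Enumerate the functions of $\cA([0,\infty))$ as $\varphi_1,\varphi_2,\dots$
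Inserting zero functions if necessary, we may assume that $\varphi_j$ is supported
in $[0,j]$ and has at most $j$ jumps. Put
\begin{gather*}
g_n=\big(\cos X(\varphi_j),\sin X(\varphi_j)\big)_{j\le n}\in\mathbb R^{2n},
\qquad m_n(\vt)=\Ex_\vt g_n,\\
\bar g_n(t)=\frac1{t-n+1}\sum_{j=0}^{t-n}g_n^{(j)} .
\end{gather*}
The vector $\bar g_n(t)$ depends only on $X^t$. With $n_0$ taken from Lemma
\ref{L4} below, the method of moments estimator $\bar\vt_T$ is a measurable
minimizer of $|\bar g_{n_0}(T)-m_{n_0}(\cdot)|$ on $\bar\Theta$.

\begin{theorem}
\label{T1}
For every $p\ge2$ and all $T\ge2n_0$,
\[
\sup_{\vt\in\bar\Theta}\Ex_\vt\big|\sqrt T(\bar\vt_T-\vt)\big|^p\le C_p .
\]
Moreover, $v^*\II(\vt)v\ge c|v|^2$ for all $\vt\in\bar\Theta$ and
$v\in\mathbb R^d$.
\end{theorem}

The proof rests on the following identifiability property.

\begin{lemma}
\label{L4}
There is $n_0$ such that $|m_{n_0}(\vt)-m_{n_0}(\vt')|\ge c|\vt-\vt'|$ on
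$\bar\Theta$.
\end{lemma}

{\bf Proof.} Otherwise there are $\vt_n\ne\vt_n'$ with
$|m_n(\vt_n)-m_n(\vt_n')|\le|\vt_n-\vt'_n|/n$. Along a subsequence
$\vt_n\to\vt$, $\vt_n'\to\vt'$, and the direction of $\vt_n-\vt'_n$ converges to a
unit vector $v$. Define the signed measure $\varrho=\Pb_\vt-\Pb_{\vt'}$ if
$\vt\ne\vt'$, and $\varrho=v^*\partial_\vt\Pb_\vt$ if $\vt=\vt'$. It is defined
on the events determined by $Y$ on a bounded interval.

The Gaussian factor in \eqref{FK} is positive and free of $\vt$. Hence
$\int e^{\ii Y(\varphi)}\dd\varrho=0$ for all $\varphi\in\cA([0,L])$. It follows
that $\varrho$ vanishes on the $\sigma$-algebra generated by $Y(t)-Y(0)$,
$0\le t<L$. This $\sigma$-algebra contains the event $E_L$ that the oscillation
of $Y$ on $[0,L)$ equals $\max y_i-\min y_i$. On $E_L$ the differences determine
the path itself.

Thus $\varrho(E\cap E_L)=0$ for every event $E$ determined by $Y$ on $[0,1]$ and
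every $L>1$. We have $\Pb_\vt(E_L^c)\le Ce^{-cL}$ uniformly in $\vt$, so
$|\varrho(E\cap E_L^c)|\le C\sqrt L\,e^{-cL/2}$ by \eqref{score}. Therefore
$\varrho(E)=0$. If $\vt\ne\vt'$, this is impossible, since the law of $Y$ on
$[0,1]$ determines the rates. If $\vt=\vt'$, it means that the score on $[0,1]$
in the direction $v$ vanishes, whereas its variance is at least $v^*\JJ v>0$.
\qed

{\bf Proof of Theorem \ref{T1}.} By Lemma \ref{L4},
$|\bar\vt_T-\vt|\le C|\bar g_{n_0}(T)-m_{n_0}(\vt)|$, and Lemma \ref{L3} gives
the moment bound. Let $\dot m_n$ be the $2n\times d$ matrix of derivatives of
$m_n$. Lemma \ref{L4} implies $|\dot m_{n_0}v|\ge c|v|$. It remains to take
$g=\varepsilon(\dot m_{n_0}v)^*g_{n_0}$ with a small $\varepsilon>0$ in
\eqref{info} and to use \eqref{var}. \qed

We now let the number of moments grow. Let $\Sigma_n(\vt)$ be the Gram matrix of
$g_n$ in $\HH$. For $n\ge n_0$ define
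\[
B_n=\dot m_n^*\big(\Sigma_n+n^{-1}{\rm Id}\big)^{-1},\qquad
\II_n=B_n\dot m_n,\qquad A_n=\II_n^{-1}B_n,\qquad h_n=B_ng_n .
\]
Put $n_T=\max(n_0,\lfloor\ln T\rfloor)$.

\begin{lemma}
\label{L5}
The norms of $A_n$, $B_n$ and of the first two derivatives of $m_n$ are at most
$Cn^C$, and $|A_n(\vt)-A_n(\vt')|\le Cn^C|\vt-\vt'|^c$. For every $\vt$ we have
$\II_n\to\II$ and $h_n\to\xi^\circ$ in $\HH$. For $s\in(0,1]$,
\begin{equation}
\label{slow}
\lim_{n\to\infty}\limsup_{T\to\infty}T^{-1/2}
\big\|S_{\lfloor sT\rfloor}(h_{n_T}-h_n)\big\|=0 .
\end{equation}
\end{lemma}

{\bf Proof.} We have
\begin{align*}
v^*\II_nv&=\max_{x\in\mathbb R^{2n}}
\big\{2x^*\dot m_nv-x^*\Sigma_nx-|x|^2/n\big\}\\
&=v^*\II v-\min_{x\in\mathbb R^{2n}}
\big\{\|x^*g_n-v^*\xi^\circ\|_\HH^2+|x|^2/n\big\},
\end{align*}
and the extremum is attained at $x=B_n^*v$. Hence
$\II_n\ge\II_{n_0}\ge c\,{\rm Id}$. Every $\varphi\in\cA$ is an integer shift of
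some $\varphi_j$, so the minimum tends to zero. This proves both convergences.

The polynomial bounds follow by differentiating the likelihood of $Y$ on $[0,n]$
and from $|(\Sigma_n+n^{-1}{\rm Id})^{-1}|\le n$. In an entry of $\Sigma_n$, the
term of lag $j$ has Lipschitz constant at most $C(n+|j|)$ in $\vt$. By
\eqref{cov}, for every $R\ge1$ the increment of this entry is therefore at most
$CnR^2|\vt-\vt'|+Cn^2R^{1-2\kappa}$. The choice $R=1+|\vt-\vt'|^{-1/3}$ gives the
H\"older bound for $\Sigma_n$, and hence for $A_n$.

Finally, by \eqref{var}, the square of the expression in \eqref{slow} is at most
$\|h_{n_T}-h_n\|_\HH^2+O(n_T^CT^{1/2-\kappa})$. \qed

\section{Local asymptotic normality}

Introduce the statistic
\[
\Delta_T(\vt)=\sqrt T\,B_{n_T}(\vt)\big(\bar g_{n_T}(T)-m_{n_T}(\vt)\big).
\]
It differs from $T^{-1/2}S_T(h_{n_T})$ by $O(n_T^CT^{-1/2})$.

\begin{theorem}
\label{T2}
In the model \eqref{model}, for every $\vt\in\Theta$ and $u\in\mathbb R^d$ we
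have under $\Pb_\vt$
\[
\ln Z_T(u)=u^*\Delta_T(\vt)-\tfrac12u^*\II(\vt)u+o_P(1),\qquad
\Delta_T(\vt)\Longrightarrow\mathcal N\big(0,\II(\vt)\big).
\]
The Fisher information of $X^T$, divided by $T$, converges to the matrix
$\II(\vt)$ defined in \eqref{info}.
\end{theorem}

We need four lemmas. Throughout this section $\vt$ is fixed. Subtracting a linear
function from $X$ changes none of the $\sigma$-algebras involved, so we may
assume $\Ex Y(t)=0$. Put
\[
\cG_{s,T}=\cF_s\vee\sigma(X_t-X_s,\ s\le t\le T).
\]
These $\sigma$-algebras increase in $s$ and in $T$. Let $F_T=\chi(M_T/\sqrt T)$,
where $\chi$ is a bounded Lipschitz function. The constants in Lemma \ref{L7} may
depend on $\chi$. Our first aim is to show that $\Ex(F_T|\cG_{0,T})$ can be
approximated without knowing the hidden past.

\begin{lemma}
\label{L6}
For every integrable functional $U$ of $(Y,W)$,
\[
\sup_G\big|\Ex\big[U\big(F_T-\Ex(F_T|\cG_{0,T})\big)G\big]\big|\longrightarrow0,
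\]
where the supremum is over $\cG_{0,T}$-measurable $G$ with $|G|\le1$.
\end{lemma}

{\bf Proof.} Fix $n$. Since $\|F_T^{(n)}-F_T\|\to0$, stationarity gives
\[
\|\Ex(F_T|\cG_{n,T})\|\le\|\Ex(F_T^{(n)}|\cG_{n,T+n})\|+o(1)
=\|\Ex(F_T|\cG_{0,T})\|+o(1).
\]
As $\cG_{0,T}\subset\cG_{n,T}$, it follows that
$\|\Ex(F_T|\cG_{n,T})-\Ex(F_T|\cG_{0,T})\|\to0$. This proves the claim for
bounded $\cF_n$-measurable $U$. Such variables, with $n$ arbitrary, are dense in
$L^1$, and the $F_T$ are uniformly bounded. \qed

Define the whitened observations and their shifts by
\[
V_t=\int_0^t\big(k*(Y\1_{>0})\big)(s)\,\dd s+W_t-W_0,\qquad
V^v_t=V_t+\int_0^tv(s)\,\dd s,\qquad 0\le t\le T .
\]
By \eqref{split}, $\dot V=k*((\dot X-D_0)\1_{>0})$. This causal convolution is
inverted by $l$, so $\cG_{0,T}=\cF_0\vee\sigma(V)$. By the Markov property,
$\Ex(F_T|\cG_{0,T})=\Ex(F_T|Y(0),V)$.

Choose a Borel function $\phi_T$ on $C[0,T]$, bounded by $\sup|\chi|$, with
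$\phi_T(V)=\Ex(F_T|Y(0)=y_1,V)$. For nonrandom $v\in L^2(0,T)$ put
\begin{equation}
\label{e}
e_T(v)=\Ex\big|\Ex(F_T|Y(0),V)-\phi_T(V^v)\big|
=\sup_{|G|\le1}\Ex\big[(F_T-\phi_T(V^v))\,G(Y(0),V^v)\big].
\end{equation}
For a function $z$ on $[0,\infty)$, let $z_j=\int_j^{j+1}z\,\dd t$ and
\[
[z]^2=\|z\|_2^2+\sum_{i,j\ge0}\frac{|z_i|\,|z_j|}{(1+|i-j|)^{4H}} .
\]

\begin{lemma}
\label{L7}
The function $e_T$ has the following properties.
\begin{enumerate}
\item[\rm(a)] If $v\in L^2(0,\infty)$, then $e_T(v)\to0$.
\item[\rm(b)] $|e_T(v+w)-e_T(v)|\le C\|w\|_{L^2(0,T)}$.
\item[\rm(c)] If $H>1/2$ and $\|r\|_{L^2(0,T)}+T\|r'\|_{L^2(0,T)}\le A$, then for
every $K\ge1$
\[
e_T(v+r)\le Ke_T(v)+C(A)\big(K^{-1}+KT^{-\gamma}\big).
\]
\item[\rm(d)] If $H<1/2$, then $|e_T(v+k*z)-e_T(v)|\le C[z]$.
\end{enumerate}
\end{lemma}

{\bf Proof.} Write $W(w)=\int_0^\infty w\,\dd W$ and
$\cE(w)=\exp\{W(w)-\frac12\|w\|_2^2\}$. We often omit the argument $Y(0)$ of $G$.
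For a bounded functional $F$ of $Y$ and a bounded Borel $G$, the Cameron--Martin
formula gives
\begin{equation}
\label{shift}
\begin{split}
\Ex\big[FG(V^{v+w})\big]&=\Ex\big[FG(V^v)\cE(w)\big],\\
\frac{\dd}{\dd s}\Ex\big[FG(V^{v+sw})\big]&=\Ex\big[FG(V^{v+sw})W(w)\big].
\end{split}
\end{equation}

(a) Condition on $Y(0)=y_i$. Obtain $Y'$ from $Y$ by replacing the path on
$[0,1]$ with a bridge of the chain from $y_1$ to $Y(1)$, drawn independently of
the rest. Put
\[
W'_t=W_t+\int_0^t\big[k*((Y-Y')\1_{(0,1)})+v\big]\dd s .
\]
Then $V^v$ computed from $(Y,W)$ equals $V$ computed from $(Y',W')$. The added
drift belongs to $L^2(0,\infty)$ by \eqref{CM}. Hence the law of $(Y',W')$ on
$[0,\infty)$ has a density $U$ with respect to the stationary law of $(Y,W)$.
This density does not depend on $T$ and vanishes outside $\{Y(0)=y_1\}$. Also
$F_T(Y)-F_T(Y')\to0$ in $L^1$. So, uniformly in $|G|\le1$,
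\[
\Ex\big[(F_T-\phi_T(V^v))G(V^v)\,\big|\,Y(0)=y_i\big]
=\Ex\big[U\big(F_T-\Ex(F_T|\cG_{0,T})\big)G(V)\big]+o(1).
\]
Now apply Lemma \ref{L6} and average over $i$.

(b) This follows from \eqref{e} and the second formula in \eqref{shift}.

(c) Extend $r$ by zero outside $[0,T]$. Then $\|r\|_1\le A\sqrt T$, and the total
variation of $r$ is at most $CA/\sqrt T$. Hence
$|\hat r(\omega)|\le CA\sqrt T\min(1,|T\omega|^{-1})$, and
$\|k*r\|_2\le CAT^{-\gamma}$ by \eqref{CM}. Therefore
\[
\Big\|\int_0^Tr\,\dd V-W(r)\Big\|
=\Big\|\int r\cdot\big(k*(Y\1_{(0,T)})\big)\dd t\Big\|
\le C\|k*r\|_2\le CAT^{-\gamma}.
\]
The variable $\cE'=\min\{K,\exp(\int_0^Tr\,\dd V-\frac12\|r\|_2^2)\}$ is a
function of $V$, and $\Ex|\cE(r)-\cE'|\le e^{A^2}/K+CAKT^{-\gamma}$. Apply the
first formula in \eqref{shift} to \eqref{e}, replace $\cE(r)$ by $\cE'$, and
absorb $\cE'/K$ into $G$. This proves (c).

(d) By causality we may assume that $z$ is supported in $[0,T]$. It suffices to
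prove that
\begin{equation}
\label{screen}
\big|\Ex\big[F\,G(Y(0),V)\,W(k*z)\big]\big|\le C[z]
\end{equation}
for $F=F_T$ and for $F=1$, and all Borel $|G|\le1$. Indeed, $G(V^v)$ and
$\phi_T(V^v)G(V^v)$ are bounded functions of $(Y(0),V)$, so (d) then follows by
integrating the second formula in \eqref{shift}.

For $0\le j<T$, obtain $Y^j$ from $Y$ by resampling the path on $(j,j+1)$ from
its conditional law given $Y(j)$ and $Y(j+1)$. Given $Y$, these resamplings are
independent of each other and of $W$. Put
\[
b_j=Y^j-Y,\qquad\zeta_j=\int b_j\,\dd t,\qquad\cE_j=\cE(k*b_j).
\]
The pair $(Y,Y^j)$ is exchangeable, and $\zeta_j$ changes sign under the
exchange. In particular $\Ex\zeta_j=0$. The number $q=\Ex\zeta_j^2$ is positive,
because a bridge from the top level to itself may stay there or leave it.

The process $V$ computed from $(Y^j,W)$ is $V^{k*b_j}$. By exchangeability,
\[
\Ex\big[\zeta_jF(Y^j)G(V^{k*b_j})\big]=-\Ex\big[\zeta_jF(Y)G(V)\big].
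\]
We have $\Ex|F(Y^j)-F(Y)|\le CT^{-1/2}$. The Cameron--Martin formula, applied
conditionally on $(Y,Y^j)$, therefore gives
$|\Ex[FG(V)\zeta_j(\cE_j+1)]|\le CT^{-1/2}$. Consequently
$R=q^{-1}\sum_jz_j\zeta_j(\cE_j+1)$ satisfies
\begin{equation}
\label{null}
|\Ex[FG(V)R]|\le CT^{-1/2}\sum_{j<T}|z_j|\le C\|z\|_2 .
\end{equation}
It remains to compare $R$ with $W(k*z)$. Put
$\psi=q^{-1}\sum_jz_j\zeta_jb_j-z$. Then
\begin{equation}
\label{three}
R-W(k*z)=\frac2q\sum_jz_j\zeta_j+W(k*\psi)
+\frac1q\sum_jz_j\zeta_j\big(\cE_j-1-W(k*b_j)\big).
\end{equation}
The bounded stationary sequences $\zeta_j$ and $\zeta_j^2-q$ are centered and
have exponentially decreasing covariances. So the first term has norm at most
$C\|z\|_2$.

For the second term, write $\psi=\psi_1+\psi_2$ with
$\psi_1=\sum_jz_j(\zeta_j^2/q-1)\1_{(j,j+1)}$. Then
$\Ex|\hat\psi_1(\omega)|^2\le C\|z\|_2^2\min(1,\omega^{-2})$. Since $2\gamma>-1$,
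\eqref{CM} gives $\Ex\|k*\psi_1\|_2^2\le C\|z\|_2^2$. The function $\psi_2$ has
zero integral over each $(j,j+1)$, so both $\psi_2$ and its primitive have $L^2$
norm at most $C\|z\|_2$. Since $|\omega|^{2\gamma}\le1+\omega^{-2}$, we get
$\|k*\psi_2\|_2\le C\|z\|_2$. As $\psi$ is independent of $W$, we conclude that
$\|W(k*\psi)\|\le C\|z\|_2$.

For the third term, note that $k*b_j$ vanishes to the left of $j$. By
\eqref{kernels} and \eqref{CM}, its $L^2$ norm on $(j+n,j+n+1)$ is at most
$C(1+n)^{-1-\gamma}$. Since $\frac12<1+\gamma<1$, the scalar products
$K_{ij}=\int(k*b_i)(k*b_j)\,\dd t$ satisfy
\[
|K_{ij}|\le C\sum_{n\ge0}\big[(1+n)(1+n+|i-j|)\big]^{-1-\gamma}
\le C(1+|i-j|)^{-2H}.
\]
Given $Y$ and all the $Y^j$, the variables $\cE_j-1-W(k*b_j)$ are centered, with
covariances $e^{K_{ij}}-1-K_{ij}\in[0,CK_{ij}^2]$. So the third term has norm at
most $C[z]$. Now \eqref{null} and \eqref{three} give \eqref{screen}. \qed

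\begin{lemma}
\label{L8}
For every rational $\eta\in(0,1)$, the $L^2$ distance from
$T^{-1/2}\Ex(M_T|\cG_{0,T})$ to the space of $\cX([-\eta T,T])$-measurable
vectors tends to zero.
\end{lemma}

{\bf Proof.} The vectors $M_T/\sqrt T$ are bounded in $L^4$. By truncation, it is
enough to prove the claim for $\Ex(F_T|\cG_{0,T})$. Put
\[
\begin{cases}
a=-2,\quad \bar x=0,&\text{if }H\le1/2,\\
a=-\eta T,\quad \bar x=(X_0-X_a)/|a|,&\text{if }H>1/2 .
\end{cases}
\]
For large $T$, the process $X_t-X_a-\bar x(t-a)$, $a\le t\le T$, is
$\cX([-\eta T,T])$-measurable. By \eqref{split}, on $(0,T)$ we have
$k*((\dot X-\bar x)\1_{>a})=\dot V+v$, where
\begin{equation}
\label{drift}
v=k*(Y\1_{(a,0)})+k*(D_a\1_{>a})-\bar x\,k_1(\cdot-a).
\end{equation}
Thus $\phi_T(V^v)$ is $\cX([-\eta T,T])$-measurable. The function $v$ is
$\cF_0$-measurable, and given $\cF_0$ the future depends only on $Y(0)$. Hence
\[
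\Ex\big|\Ex(F_T|\cG_{0,T})-\phi_T(V^v)\big|\le(\min_i\pi_i)^{-1}\,\Ex\,e_T(v),
\]
where on the right the nonrandom function $e_T$ is evaluated at the random point
$v$. All these variables are bounded, so it suffices to show that $e_T(v)\to0$ in
probability.

{\it The case $H\le1/2$.} For an integer $n\ge1$ write
$v=v_n+k*(D_a\1_{>n})$. Then $v_n\in L^2(0,\infty)$ almost surely. Indeed,
$Y\1_{(-2,0)}$ and $D_a\1_{(-1,n)}$ have bounded variation, while
$D_a\1_{(-2,-1)}$ is integrable and $k\in L^2(1,\infty)$.

If $H=1/2$, then $D_a\1_{>n}\in L^2$ by \eqref{D}, and convolution with $k$ is
bounded in $L^2$. So $v\in L^2(0,\infty)$ and Lemma \ref{L7}(a) applies.

If $H<1/2$, parts (a) and (d) give
$\limsup_T\Ex\,e_T(v)\le C\,\Ex\,[D_a\1_{>n}]$. By \eqref{D},
$\|D_a(t)\|\le Ct^{H-1}$, so that
\[
\Ex\big([D_a\1_{>n}]^2\big)\le Cn^{2H-1}
+C\sum_{i\ge n}\sum_{j\ge i}\frac{(ij)^{H-1}}{(1+j-i)^{4H}} .
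\]
Splitting the inner sum at $j=2i$, we bound it by
$C(i^{2H-2}\ln(2i)+i^{-1-2H})$, which is summable in $i$. It remains to let
$n\to\infty$.

{\it The case $H>1/2$.} Here the constants may depend on $\eta$. The first term
in \eqref{drift} belongs to $L^2(0,\infty)$, and for $a'<a\le-1$
\[
\Ex\|k*(Y\1_{(a',a)})\|^2_{L^2(0,\infty)}
\le C\int_0^\infty\!\!\int_{-\infty}^a(t-s)^{-2-2\gamma}\dd s\,\dd t
=C|a|^{-2\gamma}.
\]
So this term converges in probability in $L^2(0,\infty)$. By Lemma
\ref{L7}(a),(b), $e_T(k*(Y\1_{(a,0)}))\to0$ in probability.

Let $r$ be the sum of the other two terms in \eqref{drift}. By Lemma \ref{L7}(c),
with first $T\to\infty$ and then $K\to\infty$, it is enough to check that
\begin{equation}
\label{tight}
\|r\|_{L^2(0,T)}+T\|r'\|_{L^2(0,T)}=O_P(1).
\end{equation}
The term $\bar x\,k_1(\cdot-a)$ satisfies \eqref{tight} by Lemma \ref{L1},
because $\bar x=O_P(T^{\gamma-1/2})$.

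Take a smooth cutoff function, supported in $[3a/4,2T]$ and equal to one on
$[a/2,T]$, whose $j$th derivative is $O(T^{-j})$. Let $D^+$ be its product with
$D_a$. On $(a,T]$ we have $D_a=D^-+D^+$, where $D^-$ is supported in $[a,a/2]$.
By \eqref{D},
\[
\|D^-\|_1=O_P(T^{\gamma+1/2}),\qquad
\|\partial^jD^+\|_2=O_P(T^{\gamma-j}),\quad j=0,1,2 .
\]
For $k*D^-$, \eqref{tight} follows from \eqref{kernels}. For $k*D^+$ it follows
from the inequality $\|k*b\|_2\le CT^{-\gamma}(\|b\|_2+T\|b'\|_2)$, applied to
$b=D^+$ and $b=\partial D^+$. This inequality is a consequence of \eqref{CM} and
$|\omega|^\gamma\le T^{-\gamma}(1+T|\omega|)$. \qed

We can now use the orthogonality of $\xi-\xi^\circ$ to $\cT$.

\begin{lemma}
\label{L9}
With a constant $C$ independent of $n$,
\[
\limsup_{T\to\infty}T^{-1/2}\big\|\Ex\big(S_T(\xi-h_n)\,|\,\cG_{0,T}\big)\big\|
\le C\|\xi^\circ-h_n\|_\HH .
\]
\end{lemma}

{\bf Proof.} Let $w$ be a coordinate of $\xi-h_n$ and let
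$\varepsilon_n=\|\xi^\circ-h_n\|_\HH$. Then
$|\langle g,w\rangle|\le\varepsilon_n\|g\|_\HH$ for all $g\in\cT$. Put
$\Phi_T=T^{-1/2}\Ex(S_T(w)|\cG_{0,T})$. These variables are bounded in $L^2$.

Up to a bounded term, $S_T(h_n)$ is $\cX([0,T])$-measurable. By Lemma \ref{L8},
there are $\cX([-\eta T,T])$-measurable $\Psi_T\in\cT$ with
$\|\Phi_T-\Psi_T\|\to0$. Hence
\[
\|\Phi_T\|^2=T^{-1/2}\Ex[\Phi_TS_T(w)]
=T^{-1/2}\sum_{0\le j<T}\Cov\big(\Psi_T,w^{(j)}\big)+o(1).
\]
By \eqref{var}, the sum over all $j\in\mathbb Z$ satisfies
\[
|\langle\Psi_T,w\rangle|\le\varepsilon_n\|\Psi_T\|_\HH
\le C\varepsilon_n\sqrt T\,\|\Psi_T\| .
\]
By the Cauchy--Schwarz inequality, the terms with $-2\eta T\le j<0$ or
$T\le j\le T+\eta T$ contribute at most $C(n)\sqrt{\eta T}\|\Psi_T\|$. By Lemma
\ref{L2}, the remaining terms outside $[0,T)$ contribute at most
\[
C(n)\|\Psi_T\|\sum_{r\ge\eta T/2}(T/r^2)^\kappa=O(T^{1-\kappa})=o(\sqrt T).
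\]
Thus $\limsup_T\|\Phi_T\|\le C\varepsilon_n+C(n)\sqrt\eta$. Let $\eta\to0$. \qed

{\bf Proof of Theorem \ref{T2}.} Put
$\rho_T(s)=T^{-1/2}S_{\lfloor sT\rfloor}(\xi-h_{n_T})$, so that
\begin{equation}
\label{dec}
T^{-1/2}M_T=\Delta_T+\rho_T(1)+o(1).
\end{equation}
By Lemmas \ref{L3} and \ref{L5}, the finite-dimensional distributions of
$(\Delta_T,\rho_T(\cdot))$ converge, together with their second moments, to those
of a Gaussian pair $(\Delta,\rho(\cdot))$. Here $\Delta\sim\mathcal N(0,\II)$,
and $\rho$ is a Brownian motion with covariance $\JJ-\II$. They are independent,
since $\xi^\circ\perp\xi-\xi^\circ$.

Lemma \ref{L9}, stationarity and \eqref{slow} show that
$\Ex(\rho_T(1)-\rho_T(s)\,|\,\cG_{\lfloor sT\rfloor,T})\to0$ in $L^2$ for each
$s\in[0,1]$. By the tower property, for $s<s'$,
\begin{equation}
\label{mart}
\Ex\big(\rho_T(s')-\rho_T(s)\,|\,\cG_{\lfloor sT\rfloor,T}\big)\longrightarrow0
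\quad\text{in }L^2 .
\end{equation}
In particular $\Ex(\rho_T(1)|X^T)\to0$. The score of $X^T$ is the conditional
expectation of the score of $Y^T$. By \eqref{dec} it equals
$\sqrt T(\Delta_T+o(1))$ in $L^2$, which proves the assertion about the Fisher
information.

We next show that $\rho_T(1)$ is asymptotically independent of $X^T$. Fix
$x\in\mathbb R^d$ and an integer $K$, and put
\[
\psi_j=\exp\Big\{\ii x^*\rho_T(j/K)+\frac j{2K}\,x^*(\JJ-\II)x\Big\},
\]
\[
R_{T,K}=\psi_K-1-\ii\sum_{j=0}^{K-1}\psi_j\,
x^*\big[\rho_T((j+1)/K)-\rho_T(j/K)\big].
\]
For $j<K$ and large $T$, the bounded variable $\psi_j$ is
$\cG_{\lfloor jT/K\rfloor,T}$-measurable. Hence, by \eqref{mart},
\[
\Ex\big|\Ex(\psi_K|X^T)-1\big|\le\Ex|R_{T,K}|+o(1).
\]
As $T\to\infty$, $\Ex|R_{T,K}|$ converges to the same quantity computed from the
Brownian motion $\rho$. By It\^o's formula this limit tends to zero as
$K\to\infty$. Since $\psi_K$ does not depend on $K$, we obtain
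$\Ex(e^{\ii x^*\rho_T(1)}|X^T)\to\Ex e^{\ii x^*\rho(1)}$ in $L^1$. By tightness
and approximation by trigonometric polynomials,
\begin{equation}
\label{indep}
\Ex\big(b(\rho_T(1))\,|\,X^T\big)\longrightarrow\Ex\,b(\rho(1))\quad\text{in }L^1
\end{equation}
for every bounded continuous $b$.

Finally, put
\[
Z'_T=e^{u^*\Delta_T-\frac12u^*\II u},\qquad
Z''_T=e^{u^*\rho_T(1)-\frac12u^*(\JJ-\II)u},
\]
and let $Z',Z''$ be their limits in law. By \eqref{lanY} and \eqref{dec},
$Z^Y_T(u)-Z'_TZ''_T\to0$ in probability. Since $\Ex Z_T^Y(u)=1=\Ex Z'Z''$, the
variables $Z^Y_T(u)$ are uniformly integrable. Hence
\[
\lim_{K\to\infty}\limsup_{T\to\infty}
\Ex\big|Z^Y_T(u)-(Z'_T\wedge K)(Z''_T\wedge K)\big|=0 .
\]
Conditioning on $X^T$ and using \eqref{LR} and \eqref{indep}, we get
\[
\lim_{K\to\infty}\limsup_{T\to\infty}
\Ex\big|Z_T(u)-(Z'_T\wedge K)\,\Ex(Z''\wedge K)\big|=0 .
\]
As $\Ex Z''=1$, it follows that $Z_T(u)-Z'_T\to0$ in probability. The sequence
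$\ln Z'_T$ is tight, so we may take logarithms. \qed

\section{MLE and one-step estimator-process}

Fix $\delta\in(\frac12,1)$, and let $\tilde\vt=\bar\vt_{\lceil T^\delta\rceil}$
be the method of moments estimator on the learning interval. For integer $t$ with
$T^\delta\le t\le T$, define
\begin{equation}
\label{onestep}
\vt^\star_{t,T}=\tilde\vt+A_{n_T}(\tilde\vt)
\big(\bar g_{n_T}(t)-m_{n_T}(\tilde\vt)\big).
\end{equation}
The matrix $A_{n_T}(\tilde\vt)$ and the vector $m_{n_T}(\tilde\vt)$ are computed
once, from \eqref{FK} and the series \eqref{scalar}. After that, the passage from
$t$ to $t+1$ only updates $2n_T$ averages, at a cost of $O(\ln^2T)$ operations.

\begin{theorem}
\label{T3}
In the model \eqref{model}, let $\vt\in\Theta$ and let
$\zeta\sim\mathcal N(0,\II(\vt)^{-1})$.
\begin{enumerate}
\item Under $\Pb_\vt$ the MLE satisfies
\begin{equation}
\label{mle}
\sqrt T(\hat\vt_T-\vt)=\II(\vt)^{-1}\Delta_T(\vt)+o_P(1)\Longrightarrow\zeta .
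\end{equation}
For every $R>0$ and every continuous function $\ell$ of polynomial growth,
\begin{equation}
\label{risk}
\sup_{|u|\le R}\Big|\Ex_{\vt+u/\sqrt T}\,
\ell\big(\sqrt T(\hat\vt_T-\vt)-u\big)-\Ex\,\ell(\zeta)\Big|\longrightarrow0 .
\end{equation}
\item For every $\tau\in(0,1]$ and $t=\lfloor\tau T\rfloor$, under $\Pb_\vt$,
\[
\sqrt t\,(\vt^\star_{t,T}-\hat\vt_t)=o_P(1),\qquad
\sqrt t\,(\vt^\star_{t,T}-\vt)\Longrightarrow\zeta .
\]
\end{enumerate}
\end{theorem}

In view of Theorem \ref{T2}, both estimators are regular and attain the bound in
H\'ajek's convolution theorem. Relation \eqref{risk} shows that the MLE also
attains the H\'ajek--Le Cam local minimax bound $\Ex\,\ell(\zeta)$ for symmetric
quasi-convex losses of this class. In this sense the estimators are
asymptotically efficient.

{\bf Proof.} 1. Fix $p>\max(d,2)$. Differentiating $(Z_T^Y)^{1/p}$ along a
segment and using the moment bound for \eqref{score}, we obtain
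$\Ex_\vt|Z_T^Y(u)^{1/p}-Z_T^Y(u')^{1/p}|^p\le C|u-u'|^p$. By \eqref{LR} and the
conditional Minkowski inequality,
\begin{equation}
\label{IK1}
\Ex_\vt\big|Z_T(u)^{1/p}-Z_T(u')^{1/p}\big|^p\le C|u-u'|^p .
\end{equation}
Let $E=\{\sqrt T|\bar\vt_T-\vt|\ge|u|/2\}$. By the Cauchy--Schwarz inequality and
Theorem \ref{T1}, for every $q>0$,
\begin{equation}
\label{IK2}
\Ex_\vt Z_T(u)^{1/2}\le\Pb_\vt(E)^{1/2}+\Pb_{\vt+u/\sqrt T}(E^c)^{1/2}
\le C_q|u|^{-q}.
\end{equation}

Consider a unit cube at distance $r\ge1$ from the origin, intersected with
$\sqrt T(\bar\Theta-\vt)$. Divide it into $O(h^{-d})$ boxes with sides at most
$h=r^{-q/p}$. By \eqref{IK1} and Kolmogorov's continuity theorem, the oscillation
of $Z_T^{1/p}$ on such a box has $p$th moment at most $Ch^p$. Applying
\eqref{IK2} at one point of each box, we find that $Z_T$ reaches the value $1$ on
the cube with probability at most
\[
Ch^{-d}(h^p+r^{-q})\le Cr^{-q(1-d/p)} .
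\]
Since $Z_T(0)=1$ and $q$ is arbitrary, summation over the cubes shows that all
moments of $\hat u_T=\sqrt T(\hat\vt_T-\vt)$ are bounded, uniformly in
$T\ge2n_0$ and $\vt\in\bar\Theta$.

By \eqref{IK1}, the fields $Z_T^{1/p}$ are tight in the space of continuous
functions on any cube. So the expansion of Theorem \ref{T2} holds uniformly on
compact sets. Its quadratic part has the unique maximum point
$\II^{-1}\Delta_T$, because $\II$ is positive definite. Together with the
tightness of $\hat u_T$, this gives \eqref{mle}.

If $u_T\to u$, Le Cam's third lemma gives $\hat u_T-u_T\Rightarrow\zeta$ under
$\Pb_{\vt+u_T/\sqrt T}$. The uniform moment bounds then give \eqref{risk}.

2. Write $n=n_T$. Since $A_n\dot m_n={\rm Id}$,
\begin{align*}
\vt^\star_{t,T}-\vt&=A_n(\vt)\big(\bar g_n(t)-m_n(\vt)\big)\\
&\quad+\big(A_n(\tilde\vt)-A_n(\vt)\big)\big(\bar g_n(t)-m_n(\vt)\big)\\
&\quad+A_n(\tilde\vt)\big[m_n(\vt)-m_n(\tilde\vt)
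-\dot m_n(\tilde\vt)(\vt-\tilde\vt)\big].
\end{align*}
By Theorem \ref{T1}, $\tilde\vt-\vt=O_P(T^{-\delta/2})$. By \eqref{var},
$\bar g_n(t)-m_n(\vt)=O_P(n^CT^{-1/2})$. Lemma \ref{L5} shows that the second
term is $O_P(n^CT^{-1/2-c\delta/2})$ and the third is $O_P(n^CT^{-\delta})$. Both
are $o_P(T^{-1/2})$.

The first term, multiplied by $\sqrt t$, equals
$\II_n^{-1}t^{-1/2}S_t(h_{n_T})+o(1)$. By \eqref{slow},
$t^{-1/2}S_t(h_{n_T}-h_{n_t})\to0$ in $L^2$. Therefore
$\sqrt t(\vt^\star_{t,T}-\vt)=\II^{-1}\Delta_t+o_P(1)$, and it remains to compare
this with \eqref{mle}. \qed

\section{Discussions}

The forgetting property of Lemma \ref{L8} cannot be replaced by weak dependence
of the observations alone. Let $Y_j=\pm1$ be independent with mean $\vt$, and
observe only the products $Y_jY_{j+1}$. These observations are 1-dependent and
the complete model is LAN. Yet at $\vt=0$ the likelihood ratio converges to
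$e^{-u^2/2}\cosh(u\zeta)$, with $\zeta$ standard normal. Here one hidden value
reveals the whole path, so the hidden past is never forgotten.

For $H>1/2$, the estimator \eqref{onestep} uses only functions $\varphi$ with
zero integral. It does not change when a constant is added to all the levels, and
it is efficient by Theorem \ref{T3}. Thus, under long memory, only the
differences $y_i-y_j$ need to be known: an unknown baseline costs nothing
asymptotically.

For $H<1/2$ there is always a direction in which the noise causes no loss of
information. Let $\psi$ solve $(Q\psi)_i=\Ex Y(0)-y_i$ for all $i$, and put
$v_{ij}=\vt_{ij}(\psi_j-\psi_i)$. By Dynkin's formula, $v^*\xi=\int_0^1Y\dd t$ in
$\HH$. Also $N_1=0$ in $\HH$, since $\Var N_T=o(T)$. Hence $v^*\xi=X_1$ belongs
to the closure of $\cT$, and $\II(\vt)v=\JJ v$ for all intensities $\sigma_\nu$.
For the telegraph process $v$ is proportional to $(\lambda,-\mu)$.

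Theorems \ref{T2} and \ref{T3} are proved at each $\vt\in\Theta$, and
\eqref{risk} is uniform over neighbourhoods of size $T^{-1/2}$. We have not
proved uniformity over fixed compact subsets of $\Theta$, or continuity of
$\II(\vt)$. The joint estimation of the rates, the levels and the noise
parameters is also not treated here.

\end{document}
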